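\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pim}{\Pi_{\mathrm{ml}}}
\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}
\newenvironment{proofsketch}{\par\smallskip\noindent\emph{Proof sketch.}}{\par\smallskip}

\begin{document}
\title{Certifying All Policies at Once:\\ The Sample Complexity of Robust Policies for Uncertain Parametric Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Certifying All Policies at Once}
\institute{}
\maketitle

\begin{abstract}
We determine how many sample environments are needed to learn and certify a robust policy, when environments come from an unknown distribution and each is known only through an interval MDP that includes it with confidence $1-\gamma$. The guarantee of Schnitzer, Abate and Parker covers one policy, chosen independently of the samples that certify it. We strengthen it to a guarantee for all memoryless randomised policies simultaneously. With $n$ states, action set $A$, risk $\eps$ and confidence $1-\eta$, it requires
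\[
(1+o(1))\,\frac{n(|A|-1)\ln(n/\eps)+\ln(1/\eta)}{(1-\gamma)\eps}
\]
environments as $n\to\infty$ and $\eps\to0$. We prove a matching lower bound, including the leading constant, for every algorithm that returns a memoryless policy with a near-optimal guarantee. In comparison, training on one sample and reporting the minimum performance on another, as the original theorem prescribes, needs $\Omega\big(n|A|\ln(n/\eps)\ln(1/\eta)/(\eps\eta)\big)$ environments to give a non-trivial guarantee with probability $1-\eta$.
\end{abstract}

\section{Introduction}

An autonomous system is usually tested under a limited range of conditions and then deployed under new ones. A drone, for example, meets different wind every day, and each day's dynamics can only be estimated from the flights made on that day. We would like one policy, together with evidence that it performs well on almost all future days.

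\emph{Uncertain parametric Markov decision processes} (upMDPs) model this situation~\cite{Badings}. A valuation $\theta$, drawn from an unknown distribution $\PP$, determines an MDP $\M[\theta]$ in which a policy $\pi$ has performance $J(\pi,\theta)$. Schnitzer, Abate and Parker~\cite{SAP} approximate each of $N$ sampled MDPs by an interval MDP (IMDP) that includes it with confidence $1-\gamma$. Their main theorem concerns the least performance $\tilde J$ of a given policy on these IMDPs. With confidence $1-\eta$, it bounds by $\eps$ the \emph{risk} that the policy falls below $\tilde J$ in a new environment.

That theorem requires the policy to be independent of the IMDPs, so a separate training set is needed. It also leaves the quality of $\tilde J$ open: a single verification environment on which the trained policy fails makes the guarantee useless. It therefore does not tell us how many environments are needed for a guarantee that is both valid and close to the best possible.

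We answer this question for memoryless randomised policies, the class synthesised in~\cite{SAP}. Our certificate holds for all of them at once, so the policy may be optimised on the very IMDPs that certify it. The price is $\ln(n/\eps)/((1-\gamma)\eps)$ environments for each of the $n(|A|-1)$ free probabilities of a policy. Our main technical contribution is to show that every algorithm must pay this price. We construct a upMDP in which almost every one of these probabilities has to encode a hidden integer from a range of order $n/\eps$.

The paper makes three contributions:
(1) a risk bound that is uniform over a class of policies and, for a single policy, is exact and implies Theorem~1 of~\cite{SAP};
(2) a lower bound for all algorithms, which matches the upper bound including its leading constant;
(3) a proof that the dependence on the confidence drops from a factor $\ln(1/\eta)/\eta$, for procedures based on Theorem~1 of~\cite{SAP}, to an additive term proportional to $\ln(1/\eta)$.

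\subsection{Related Work}

The closest results are~\cite{SAP}, which builds on the sampling-and-discarding theorem of scenario optimisation~\cite{CG}, and its successor~\cite{SJAP}, which replaces IMDPs by confidence bounds from rollouts. Both certify a given policy. Badings et al.~\cite{Badings} assume exactly known samples and allow a different policy in each environment. Rickard, Abate and Margellos~\cite{RAM} do certify a single policy on its training samples. They also need these samples to be known exactly, and their bound depends on a number of support samples found after optimisation. Bounds on the number of training tasks in meta reinforcement learning~\cite{RTA,TSZ} concern average return. To our knowledge, no matching bounds were known for the number of environments needed to control the risk, even up to constants and with exactly known samples.

Our upper bound uses classical tools. Symmetrisation is due to Vapnik and Chervonenkis~\cite{VC}, and a large second sample is used to obtain sharp constants in~\cite{KPW}. Counting sign patterns of polynomials~\cite{Warren} is standard in learning theory~\cite{GJ} and in non-convex randomised design~\cite{ATC}. Reachability probabilities are well known to be rational functions of the transition probabilities~\cite{Daws}. The single-policy case of our bound is an elementary thinning argument, for which we claim no novelty.

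Our lower bound draws on two earlier ideas. Coupon collecting gives logarithmic lower bounds for proper learning of specially designed concept classes~\cite{BHMZ,Simon}, and a real weight of a neural network can store logarithmically many bits~\cite{Maass}. What is new is their realisation by the policies of an MDP, with a vanishing fraction of auxiliary states, and the resulting exact constant.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and $B(k;N,p)=\sum_{i=0}^k\binom Ni p^i(1-p)^{N-i}$. The set of distributions on a finite set $X$ is $\Delta(X)$. As is customary for uniform bounds, the events considered are assumed measurable.

\begin{definition}[Uncertain Parametric MDP]
A \emph{parametric MDP} (pMDP) has finite sets $S$ of states and $A$ of actions, an initial distribution, and a kernel $P_\theta\colon S\times A\to\Delta(S)$ for each $\theta\in\Theta$. The MDP with kernel $P_\theta$ is $\M[\theta]$. The pMDP is \emph{graph preserving} if all kernels have the same support. A \emph{upMDP} is a pMDP with a distribution $\PP$ on $\Theta$.
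\end{definition}

Let $\Pim$ be the class of \emph{memoryless} policies $\pi\colon S\to\Delta(A)$. We assume $|A|\ge2$ and set
\[
n=|S|,\qquad D=n(|A|-1),
\]
so that $D$ is the dimension of $\Pim$. An \emph{evaluation function} gives a real value $J(\pi,\M)$ to a policy in an MDP, and $J(\pi,\theta)=J(\pi,\M[\theta])$. Our main example is the \emph{reach-avoid probability} of reaching a target set without first entering an unsafe set. Reachability is a special case.

\begin{definition}[Violation Risk]
The risk of $\pi$ at level $t\in\mathbb R$ is $r(\pi,t)=\PP\{\theta\colon J(\pi,\theta)<t\}$.
\end{definition}

An IMDP $\M^I$ gives an interval for each transition probability. We identify it with the non-empty set of MDPs that respect these intervals, and put $J(\pi,\M^I)=\inf_{\M\in\M^I}J(\pi,\M)$. A \emph{point IMDP} contains just one MDP.

\begin{definition}[IMDP Learner]\label{def:learner}
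An \emph{IMDP learner with confidence $1-\gamma$}, where $0\le\gamma<1$, is a random map $\theta\mapsto\M^\gamma[\theta]$ such that $\Pr\{\M[\theta]\in\M^\gamma[\theta]\}\ge1-\gamma$ for every $\theta$.
\end{definition}

This is the property stated in~\cite[Lemma~1]{SAP} for IMDPs learned from trajectories. We draw $\theta_1,\dots,\theta_N$ independently from $\PP$ and run the learner independently on each. For $0\le k<N$, let $\tilde J^\gamma_{(k)}(\pi)$ be the least of the values $J(\pi,\M^\gamma[\theta_i])$ after the $k$ smallest have been discarded. In particular,
\[
\tilde J^\gamma(\pi):=\tilde J^\gamma_{(0)}(\pi)=\min_i J(\pi,\M^\gamma[\theta_i]).
\]

\section{Learning and Certifying Policies on One Sample}

Problem~1 of~\cite{SAP} asks for a policy with a valid guarantee, and informally requires that guarantee to be tight. We make the second requirement precise.

\begin{problem}\label{prob}
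Given a pMDP, an evaluation function, numbers $\eps,\eta,\sigma\in(0,1)$ and $N$ learned IMDPs, return $\pi\in\Pim$ and $\tilde J\in\mathbb R$ such that, for every $\PP$,
\[
\Pr\Big\{r(\pi,\tilde J)\le\eps\ \text{ and }\ \tilde J\ge\sup_{\pi'\in\Pim}\tilde J^\gamma(\pi')-\sigma\Big\}\ge1-\eta .
\]
\end{problem}

The supremum is the best performance that a memoryless policy can assure on all the IMDPs. If these are exact, it is at least the optimal robust value $\sup_{\pi\in\Pim}\inf_\theta J(\pi,\theta)$. From now on, let
\[
p=(1-\gamma)\eps,\qquad \Lambda=D\ln(n/\eps)+\ln(1/\eta).
\]
Section~\ref{sec:upper} gives the uniform certificate, Section~\ref{sec:lower} shows that it solves Problem~\ref{prob} with an asymptotically optimal number of environments, and Section~\ref{sec:ext} describes extensions. Complete proofs of the three theorems are in Appendix~\ref{app}.

\subsection{Certifying Performance and Risk for All Policies}\label{sec:upper}

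\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1)$ and $0\le k<N$. For every upMDP and every IMDP learner with confidence $1-\gamma$,
\[
\Pr\Big\{r\big(\pi,\tilde J^\gamma_{(k)}(\pi)\big)\le\eps\ \text{ for all }\pi\in\Pi\Big\}\ \ge\ 1-\Gamma\cdot B(k;N,p)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\Pi$ is a fixed finite set of arbitrary policies, $J$ is arbitrary, and $\Gamma=|\Pi|$.
\item[(b)] $\Pi=\Pim$, $J$ is a reach-avoid probability or an expected discounted reward, $\eps\le1/2$, $N\ge d:=D+1$, and
\[
\Gamma=(N+1)\left(\frac{240\,(n+1)N\tau}{d}\right)^{d},\qquad \tau=\left\lceil\frac{2(\eps N+1)}{d}\right\rceil .
\]
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Call a sample a witness for $\pi$ if its environment is among the worst $\eps$-fraction for $\pi$ and its IMDP is correct. This has probability at least $p$, and $k+1$ witnesses make the certificate for $\pi$ valid. Correctness of an IMDP does not depend on $\pi$. Hence we only have to count the ways in which policies can classify the \emph{true} MDPs, and the more complicated robust values play no role. The true values are rational functions of $\pi$ of degree at most $n$.
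\end{proofsketch}

Since the statement covers all of $\Pi$, it applies to a policy computed from the same samples by any method.

\subsection{The Optimal Number of Environments}\label{sec:lower}

The next theorem shows that fewer than $\Lambda/p$ environments do not suffice even for a much easier task. Some policy succeeds almost certainly in every environment, and the algorithm only has to find one that does not fail almost certainly in more than an $\eps$-fraction of them.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $n_0$ with the following property. Let
\begin{equation}\label{eq:range}
n\ge n_0,\quad |A|\ge2,\quad 0<\eps\le1/n_0,\quad 0<\eta\le1/2,\quad 0\le\gamma\le1/2,
\end{equation}
and let $\kappa\in(0,1/2)$. There are a graph-preserving pMDP with $n$ states and $|A|$ actions, a reachability objective, an IMDP learner with confidence $1-\gamma$, and finitely many distributions $\PP_z$, such that:
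\begin{enumerate}
\item[(i)] For each $z$, some $\pi_z\in\Pim$ has value at least $1-\kappa$ on every environment in the support of $\PP_z$, and on every IMDP that can be learned from one.
\item[(ii)] If $N\le(1-\delta)\Lambda/p$, then for every randomised algorithm that maps $N$ IMDPs to a policy $\hat\pi\in\Pim$ there is a $z$ such that, with samples from $\PP_z$,
\[
\Pr\big\{\PP_z\{J(\hat\pi,\theta)\le\kappa\}>\eps\big\}>\eta .
\]
\end{enumerate}
For $\gamma=0$, part (ii) holds even if the algorithm is given $\theta_1,\dots,\theta_N$.
\end{theorem}

\begin{proofsketch}
We write each action probability as $\rho^y$ for a small $\rho$, and design environments in which the policy fails when $y$ is close to a given integer $c$. This requires a path whose probability decreases in $y$ and another whose probability increases in $y$. A second state holding a complementary exponent would provide both, but would lose half of the policy's parameters. We instead force the exponents in a large block of states to have a fixed sum, so that the rest of the block serves as the complement of any one state. Each environment runs one test in every block, which lets $c$ range over order $n/\eps$ values. A sample then only excludes one candidate for each tested exponent, and learning becomes coupon collecting.
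\end{proofsketch}

Let $N^*$ be the least $N$ for which Problem~\ref{prob} is solvable for all pMDPs with $n$ states and $|A|$ actions, all reach-avoid objectives and all IMDP learners with confidence $1-\gamma$. The algorithm may be randomised and may depend on everything except $\PP$. Together, the two theorems give our main result.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $n_0$ such that, for all parameters satisfying~\eqref{eq:range} and all $\sigma\in(0,1)$,
\[
1-\delta\ \le\ N^*\Big/\ \frac{n(|A|-1)\ln(n/\eps)+\ln(1/\eta)}{(1-\gamma)\eps}\ \le\ 1+\delta .
\]
The upper bound is attained by returning any policy $\pi$ that maximises $\tilde J^\gamma$ over $\Pim$ to within $\sigma$, together with $\tilde J=\tilde J^\gamma(\pi)$.
\end{theorem}

No relation between $n$, $|A|$, $1/\eps$ and $1/\eta$ is assumed. For the $|A|^n$ deterministic memoryless policies, Theorem~\ref{thm:upper}(a) needs only $\lceil(n\ln|A|+\ln(1/\eta))/p\rceil$ environments. The factor $\ln(n/\eps)$ and the linear dependence on $|A|$ are therefore the cost of competing with randomised policies.

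\subsection{Extensions}\label{sec:ext}

\startpara{Finite Memory}
Consider controllers with $M$ memory states, one of them initial, that draw the action and the next memory state from a distribution depending on the current state and memory. They are the memoryless policies of a product MDP with $nM$ states and $|A|M$ actions. Lemma~\ref{lem:count} in the appendix, and hence Theorem~\ref{thm:upper}(b), applies with these sizes.

\startpara{Average Confidence}
Suppose the inclusion probability in Definition~\ref{def:learner} is at least $1-\gamma$ only on average over $\theta\sim\PP$. A witness then has probability at least $\eps-\gamma$. For $\eps>\gamma$, Theorem~\ref{thm:upper} holds with $p=\eps-\gamma$ and the same proof.

\section{Comparison with the Original Guarantee}

We compare our results analytically with Theorem~1 of~\cite{SAP}, first for a given policy and then for a learned one.

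\startpara{A Given Policy}
The risk bound $\eps$ of that theorem solves, for a chosen $K\le N$,
\begin{equation}\label{eq:old}
\eta=\Pr\{X\le N-K\}+\Pr\{Y>N-K\},
\end{equation}
where $X\sim\mathrm{Bin}(N,\eps)$ and $Y\sim\mathrm{Bin}(N,\gamma)$. Mark each of $N$ items as bad with probability $\eps$ and, independently, as incorrect with probability $\gamma$. Let $X$ and $Y$ count the two marks. The event that all bad items are incorrect has probability $(1-p)^N$. It forces $X\le Y$, and hence one of the two events in~\eqref{eq:old}. So every solution of~\eqref{eq:old} satisfies $(1-p)^N\le\eta$, and Theorem~\ref{thm:upper}(a) with $|\Pi|=1$ and $k=0$ implies the original theorem. For the values $N=300$, $\gamma=10^{-4}$ and $\eta=10^{-2}$ used in~\cite{SAP}, it gives $\eps=0.0153$, whereas~\eqref{eq:old} gives about $0.022$ at the best $K$.

For $|\Pi|=1$ our bound is exact for every $k$. Take two environments with different values, the worse having probability $\eps'>\eps$. Let the learner return the true point IMDP with probability $1-\gamma$, and that of the better environment otherwise. The certificate fails with probability $B(k;N,(1-\gamma)\eps')$, which tends to $B(k;N,p)$ as $\eps'\downarrow\eps$.

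\startpara{A Learned Policy}
A \emph{split procedure} trains $\hat\pi\in\Pim$ on $N_t$ environments by any method, even with exact access to them. It then reports $\tilde J^\gamma(\hat\pi)$ on $N_v$ fresh environments, using any IMDP learner with confidence $1-\gamma$, where $(1-p)^{N_v}\le\eta$. By the above, this includes every use of Theorem~1 of~\cite{SAP} to certify risk $\eps$ for a learned memoryless policy.

\begin{corollary}\label{cor}
There is an absolute constant $n_1$ such that, for $n\ge n_1$, $|A|\ge2$, $\eps\le1/n_1$, $\eta\le1/4$ and $\kappa\in(0,1/2)$, some pMDP of this size with a reachability objective has the following property. For every split procedure with
\[
N_t\le\frac{D\ln(n/(2\eps))}{\eps}\cdot\frac{\ln(1/\eta)}{16\,\eta},
\]
there is a distribution on whose support some memoryless policy always has value at least $1-\kappa$, but under which the reported guarantee is at most $\kappa$ with probability greater than $\eta$.
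\end{corollary}

\begin{proof}
Let $\eps_1=8\eta\eps/\ln(1/\eta)\le2\eps$. Apply Theorem~\ref{thm:lower} to the training method, with $(1/2,\eps_1,1/2,0)$ in place of $(\delta,\eps,\eta,\gamma)$. For some $z$, we have $\PP_z\{J(\hat\pi,\theta)\le\kappa\}>\eps_1$ with probability greater than $1/2$. Given such a $\hat\pi$, each verification IMDP independently has value at most $\kappa$ with probability at least $(1-\gamma)\eps_1$. Since $p\le1/2$, we have $N_v\ge\ln(1/\eta)/(2p)$. So such an IMDP occurs with probability at least $1-e^{-4\eta}\ge2\eta$. \qed
\end{proof}

\startpara{Discussion}
On the same instances, and with exact IMDPs, the method of Theorem~\ref{thm:main} certifies performance $1-\kappa-\sigma$ from about $\Lambda/\eps$ environments. Corollary~\ref{cor} does not cover splits that discard verification samples, although these remain subject to Theorem~\ref{thm:lower}.

These are worst-case statements. The hard instances have very small transition probabilities and long runs, and the factor $1/(1-\gamma)$ in Theorem~\ref{thm:lower} comes from an unfavourable IMDP learner. With thousands of states and a few hundred environments, as in several benchmarks of~\cite{SAP}, Theorem~\ref{thm:upper}(b) is vacuous and part~(a) should be used with a split.

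\section{Conclusion}

We have extended the risk guarantee for upMDPs with unknown sample environments from one policy to all memoryless policies, and shown that the resulting number of environments is optimal to first order. We have not addressed the cost of computing the policy or the number of trajectories per environment. Matching lower bounds for policies with memory, and for the uniform certificate with discarded samples, remain open.

\appendix
\section{Derivations and Proofs}\label{app}

We use three published facts.
\begin{enumerate}
\item[(F1)] If $m\ge d$, then $m$ real polynomials of degree at most $s\ge1$ in $d$ variables realise at most $(8esm/d)^d$ sign vectors in $\{-,0,+\}^m$. This is Warren's theorem~\cite{Warren} in the form of~\cite[Corollary~2.1]{GJ}.
\item[(F2)] If $X$ is binomial, then $\Pr\{X\ge\lfloor\EE X\rfloor\}\ge1/2$ and $\Pr\{X\le\lceil\EE X\rceil\}\ge1/2$~\cite{KB}.
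\item[(F3)] Let $X$ and $X'$ be sums of $N$ draws from a finite population, without and with replacement respectively. Then $\EE f(X)\le\EE f(X')$ for continuous convex $f$~\cite[Theorem~4]{Hoeffding}.
\end{enumerate}

\subsection{Derivation of Theorem~\ref{thm:upper}}

Write $Z_i=(\theta_i,\M^\gamma[\theta_i])$ for the i.i.d.\ samples. For a policy $\pi$, define the quantile $t_\pi=\inf\{t\colon\PP\{J(\pi,\theta)\le t\}>\eps\}$ and the set of witnesses
\[
F_\pi=\{(\theta,\M^I)\colon \M[\theta]\in\M^I\text{ and }J(\pi,\theta)\le t_\pi\}.
\]

\begin{lemma}\label{lem:witness}
We have $\Pr\{Z_i\in F_\pi\}\ge p$. If more than $k$ of $Z_1,\dots,Z_N$ lie in $F_\pi$, then $r(\pi,\tilde J^\gamma_{(k)}(\pi))\le\eps$.
\end{lemma}

\begin{proof}
Taking limits from the left and from the right at $t_\pi$ gives
\[
\PP\{J(\pi,\theta)<t_\pi\}\le\eps\le\PP\{J(\pi,\theta)\le t_\pi\}.
\]
The second inequality and Definition~\ref{def:learner} prove the first claim. If $Z_i\in F_\pi$, then $J(\pi,\M^\gamma[\theta_i])\le J(\pi,\theta_i)\le t_\pi$. So $k+1$ witnesses force $\tilde J^\gamma_{(k)}(\pi)\le t_\pi$, and the first inequality proves the second claim. \qed
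\end{proof}

Next, we count the possible sets of witnesses in a finite sample.

\begin{lemma}\label{lem:count}
In case (b), fix $Z_1,\dots,Z_m$ with $m\ge d$. As $\pi$ ranges over $\Pim$, there are at most $2^{n|A|}(8e(n+1)m/d)^d$ sets $\{i\in[m]\colon Z_i\in F_\pi\}$.
\end{lemma}

\begin{proof}
Whether the $i$th IMDP is correct does not depend on $\pi$. It thus suffices to count the sets $\{i\colon J(\pi,\theta_i)\le t\}$ over all $(\pi,t)$. Fix the support of $\pi(s)$ for every $s$, in one of at most $2^{n|A|}$ ways. This fixes the graph of the Markov chain induced in each $\M[\theta_i]$.

For a reach-avoid objective, the graph determines which non-target states have positive value. Their values solve $(\mathrm{Id}-Q)v=v_0$, where $Q$ is the transition matrix restricted to these states and $v_0$ holds the one-step probabilities of reaching the target. The target is reachable from each of these states, so $Q$ has spectral radius below $1$, and hence $\det(\mathrm{Id}-Q)>0$. For discounted rewards the same holds with the discounted transition matrix and the vector of expected one-step rewards.

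In both cases, $Q$ and $v_0$ are affine in the $D$ free probabilities of $\pi$. By Cramer's rule, $J(\pi,\theta_i)=f_i(\pi)/g_i(\pi)$ for polynomials of degree at most $n$, with $g_i(\pi)>0$ for the policies with the fixed supports. The condition $J(\pi,\theta_i)\le t$ is therefore $f_i(\pi)-tg_i(\pi)\le0$. These are $m$ polynomials of degree at most $n+1$ in $d$ variables, and (F1) applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $E$ be the event that, for some $\pi\in\Pi$, at most $k$ of $Z_1,\dots,Z_N$ lie in $F_\pi$. By Lemma~\ref{lem:witness}, it suffices to bound $\Pr(E)$, and a union bound proves~(a).

For (b), extend the sample to $m=N\tau$ i.i.d.\ pairs and put $q=\lfloor p(m-N)\rfloor$. Let $E'$ be the event that some $F_\pi$ contains at most $k$ of the first $N$ pairs and at least $q$ of all $m$. Condition on the first $N$ pairs and apply (F2) to a policy realising $E$. This gives $\Pr(E)\le2\Pr(E')$.

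The law of the sample is invariant under permutations. So fix the $m$ pairs and order them uniformly at random. For a fixed set of at least $q$ pairs, let $X$ count those placed among the first $N$. Put $p'=q/m$, so that $0\le p-p'\le(pN+1)/m$. For $\zeta\in(0,1]$, Markov's inequality and (F3) give
\begin{align*}
\Pr\{X\le k\}&\le\zeta^{-k}\big(1-p'(1-\zeta)\big)^N\\
&\le e^{2N(p-p')}\phi(\zeta)\le e^d\phi(\zeta),\qquad\text{where }\phi(\zeta)=\zeta^{-k}(1-p+p\zeta)^N .
\end{align*}
The second step uses $1-p+p\zeta\ge1/2$, and the third uses the choice of $\tau$.

We claim that $\inf_\zeta\phi(\zeta)\le(N+1)B(k;N,p)$. For $k=0$, let $\zeta\to0$. For $k\ge Np$, take $\zeta=1$ and use (F2). Otherwise choose $\zeta$ with $p\zeta/(1-p+p\zeta)=k/N$. Then
\[
\Pr\{\mathrm{Bin}(N,p)=k\}=\phi(\zeta)\Pr\{\mathrm{Bin}(N,k/N)=k\}\ge\frac{\phi(\zeta)}{N+1},
\]
because $k$ is a mode of $\mathrm{Bin}(N,k/N)$. This proves the claim.

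A union bound over the sets counted in Lemma~\ref{lem:count} now yields
\[
\Pr(E)\le2^{n|A|+1}\big(8e^2(n+1)N\tau/d\big)^d(N+1)\,B(k;N,p).
\]
Finally, $2^{n|A|+1}\le4^d$ and $32e^2<240$. \qed
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:lower}}

Let $A=\{0,\dots,b\}$. Fix integers $G,g\ge1$ and $L\ge3$ with $n\ge G(g+2)+2$, and put $I=[b]\times[G]\times[g]$. The parameter space consists of
\begin{itemize}
\item a \emph{budget} $\theta_a$ for each $a\in[b]$;
\item a \emph{test} $\theta_{a,\mathbf j,\mathbf c}$ for each $a\in[b]$, $\mathbf j\in[g]^G$ and $\mathbf c\in[L]^G$.
\end{itemize}
We call $a$ the \emph{type} of the environment. The test $\theta_{a,\mathbf j,\mathbf c}$ \emph{hits} $z\in[L]^I$ if $c_u=z_{a,u,j_u}$ for some $u\in[G]$. We first show that policies can be made to behave like vectors in $[L]^I$.

\begin{lemma}\label{lem:encode}
For each $\kappa\in(0,1/2)$ there is a graph-preserving pMDP with $n$ states, this parameter space and a reachability objective, such that:
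\begin{enumerate}
\item[(i)] For each $z\in[L]^I$, some $\pi_z\in\Pim$ has value at least $1-\kappa$ in all budgets and in all tests that do not hit $z$.
\item[(ii)] For each $\pi\in\Pim$ there is $\hat z(\pi)\in[L]^I$ such that, for every $a\in[b]$, the value of $\pi$ is at most $\kappa$ either in $\theta_a$ or in all tests of type $a$ that hit $\hat z(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W=gL+1$, and choose $\rho\in(0,1)$ with $b\rho\le1$ and $2G\rho^{1/8}\le\kappa/2$.

\emph{States and routes.} Block $u\in[G]$ has a hub $h_u$ and cells $s_{u,0},\dots,s_{u,g}$. The initial state is $h_1$. There are two absorbing states, the target $h_{G+1}$ and a failure state $\bot$. Any remaining states move to $\bot$.

A \emph{route} of block $u$ has a weight $\omega\in(0,1]$, a possibly empty list of cells of the block, and an exit, which is $h_{u+1}$ or $\bot$. In each environment a block has at most three routes, with disjoint lists. Under every action, the hub enters each route with probability $\omega/3$, and otherwise stays where it is. An empty route leads directly to its exit. In an environment of type $a$, action $a$ moves from a cell of a route to the next cell, or from the last cell to the exit. Every other action returns to the hub, as do all actions in cells on no route.

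In the budget $\theta_a$, each block $u$ has two routes:
\begin{itemize}
\item an empty route to $h_{u+1}$, of weight $\rho^{W-1/8}$;
\item a route through all $g+1$ cells to $\bot$, of weight $1$.
\end{itemize}
In the test $\theta_{a,\mathbf j,\mathbf c}$, writing $j=j_u$ and $c=c_u$, block $u$ has:
\begin{itemize}
\item an empty route to $\bot$, of weight $\rho^W$;
\item if $c>1$, a route through $s_{u,j}$ to $h_{u+1}$, of weight $\rho^{W-c+7/8}$;
\item if $c<L$, a route through the other $g$ cells to $h_{u+1}$, of weight $\rho^{c+7/8}$.
\end{itemize}

\emph{Values.} Fix $\pi\in\Pim$, a type $a$ and a block $u$. Define $y_0,\dots,y_g\in[0,\infty]$ by $\pi(s_{u,i})(a)=\rho^{y_i}$. A visit to the hub is followed by completion of a given route with probability $(\omega/3)\rho^{\sum y_i}$, where the sum is over the cells of the route. If no route is completed, the run returns to the hub. The empty route ensures that the block is left almost surely. The odds $O_u$ of leaving it for $h_{u+1}$ rather than $\bot$ are thus
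\begin{align}
O_u&=\rho^{\,W-1/8-\sum_iy_i}&&\text{in a budget},\label{eq:budget}\\
O_u&=\mathbf 1_{c>1}\,\rho^{\,y_j-c+7/8}+\mathbf 1_{c<L}\,\rho^{\,\sum_{i\ne j}y_i-W+c+7/8}&&\text{in a test}.\label{eq:test}
\end{align}
The value of $\pi$ is $\prod_uO_u/(1+O_u)$, where infinite odds give a factor $1$.

\emph{Part (i).} For each $a$ and $u$, set $y_j=z_{a,u,j}$ for $j\in[g]$, and $y_0=W-\sum_{j\ge1}y_j$. All exponents are at least $1$ and $b\rho\le1$, so giving the remaining probability to action $0$ defines a policy $\pi_z$. Its choices outside the cells are immaterial. In~\eqref{eq:budget}, $O_u=\rho^{-1/8}$. In~\eqref{eq:test}, the exponents are $y_j-c+7/8$ and $c-y_j+7/8$. If the test does not hit $z$, then $y_j$ and $c$ are distinct elements of $[L]$. If $y_j<c$, the first term is present and at least $\rho^{-1/8}$. If $y_j>c$, the same is true of the second. So the value is at least $1-G\rho^{1/8}\ge1-\kappa/2$.

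\emph{Part (ii).} Let $\hat z_{a,u,j}$ be the element of $[L]$ nearest to $y_j$, with ties broken downwards and with $\hat z_{a,u,j}=L$ if $y_j=\infty$. Fix $a$. If some block has $\sum_iy_i<W-1/4$, then~\eqref{eq:budget} gives $J(\pi,\theta_a)\le\rho^{1/8}\le\kappa/2$.

Otherwise, take a test of type $a$ that hits $\hat z$ in block $u$, so that $c=\hat z_{a,u,j}$. If $c>1$, then $y_j\ge c-1/2$, and the first term of~\eqref{eq:test} is at most $\rho^{3/8}$. If $c<L$, then $y_j\le c+1/2$, so $\sum_{i\ne j}y_i\ge W-c-3/4$, and the second term is at most $\rho^{1/8}$. The value is therefore at most $O_u\le2\rho^{1/8}\le\kappa/2$.

\emph{Preserving the graph.} Every hub has an empty route of weight at least $\rho^W$, and each visit to it is followed by at most $g+1$ cells. So the expected time to absorption is at most $H=3G(g+2)\rho^{-W}$, for all policies and environments. Modify every non-absorbing state so that, with probability $\kappa/(2H)$, it jumps to a uniformly random state instead. All environments now have the same graph. Under the natural coupling, a jump occurs before absorption with probability at most $\kappa/2$. Hence every value changes by at most $\kappa/2$. \qed
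\end{proof}

For $z\in[L]^I$, define $\PP_z$ as follows. Draw $a$ uniformly from $[b]$. With probability $1/2$, return $\theta_a$. Otherwise return $\theta_{a,\mathbf j,\mathbf c}$, where independently for each $u$ we draw $j_u$ uniformly from $[g]$ and then $c_u$ uniformly from $[L]\setminus\{z_{a,u,j_u}\}$.

The IMDP learner returns the point IMDP of the true environment with probability $1-\gamma$. Otherwise it \emph{erases} the sample and returns the point IMDP of the budget of type $1$. No test in the support of $\PP_z$ hits $z$, so Lemma~\ref{lem:encode}(i) gives part~(i) of Theorem~\ref{thm:lower}.

Put $\ell=L-1$, $\lambda=G/(2\ell)$ and $D'=|I|=bGg$, and assume $\lambda\le1$. The next lemma relates the risk of a policy to its number of wrong coordinates.

\begin{lemma}\label{lem:risk}
If $\hat z(\pi)$ and $z$ differ in $w$ coordinates, then
\[
\PP_z\{J(\pi,\theta)\le\kappa\}\ge\lambda(1-\lambda)\,w/D'.
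\]
\end{lemma}

\begin{proof}
Let $w_{a,u}$ count the differing coordinates of type $a$ in block $u$, and let $v_a=\sum_uw_{a,u}/(g\ell)\le2\lambda$. A random test of type $a$ hits $\hat z(\pi)$ with probability
\[
1-\prod_u\Big(1-\frac{w_{a,u}}{g\ell}\Big)\ge1-e^{-v_a}.
\]
Under either alternative of Lemma~\ref{lem:encode}(ii), an environment of type $a$ therefore has value at most $\kappa$ with probability at least $(1-e^{-v_a})/2\ge v_a(1-\lambda)/2$. Averaging over $a$ gives $(1-\lambda)w/(2bg\ell)$, which is the stated bound. \qed
\end{proof}

Now draw $z$ uniformly from $[L]^I$. We tell the algorithm which samples were erased, and give it the valuations of all the others. These \emph{data} determine its input. Let $\hat z=\hat z(\hat\pi)$.

The \emph{design} is the data with the vectors $\mathbf c$ removed. It is independent of $z$. For $i=(a,u,j)\in I$, let $N_i$ count the unerased tests of type $a$ with $j_u=j$, and put $x_i=N_i/(\ell-1)$. Since $N_i\sim\mathrm{Bin}(N,(1-\gamma)/(2bg))$,
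\begin{equation}\label{eq:nu}
\EE x_i=\nu:=\frac{(1-\gamma)N}{2bg(\ell-1)},\qquad\operatorname{Var}x_i\le\nu .
\end{equation}

\begin{lemma}\label{lem:guess}
For every $I_0\subseteq I$,
\[
\Pr\{\hat z_i\ne z_i\text{ for all }i\in I_0\mid\text{design}\}\ge\prod_{i\in I_0}\frac1{1+2e^{x_i}/\ell}.
\]
\end{lemma}

\begin{proof}
Given the design and $z$, the data consist of $N_i$ uniform draws from $[L]\setminus\{z_i\}$ for each $i$, all independent. Let $1+U_i$ be the number of elements of $[L]$ not drawn for $i$. Given the data and the algorithm's random choices, $\hat z$ is fixed, while the $z_i$ are independent and uniform on these undrawn elements. So the event in the lemma has conditional probability at least $\prod_{i\in I_0}U_i/(1+U_i)$.

Given only the design, the $U_i$ are independent, and $U_i$ is distributed as the number of empty bins when $N_i$ balls are thrown into $\ell$ bins. Its mean is $\mu_i=\ell(1-1/\ell)^{N_i}\ge\ell e^{-x_i}$. Conditioned on a particular bin being empty, its mean is $1+(\ell-1)(1-1/(\ell-1))^{N_i}\le1+\mu_i$. Summing over the bins $c$ and using Jensen's inequality,
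\[
\EE\frac{U_i}{1+U_i}=\sum_c\Pr\{c\text{ empty}\}\,\EE\Big[\frac1{1+U_i}\Bigm|c\text{ empty}\Big]\ge\frac{\mu_i}{2+\mu_i}\ge\frac1{1+2e^{x_i}/\ell}.
\]
Multiplying over $I_0$ proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(ii)]
Choose
\[
\beta=\frac\delta6,\qquad g=\Big\lceil\frac2\beta\Big\rceil,\qquad G=\Big\lfloor\frac{n-2}{g+2}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{G}{2(1+2\beta)\eps}\Big\rfloor .
\]
Asymptotic notation refers to $n_0\to\infty$ with $\delta$ fixed, uniformly over~\eqref{eq:range}. We have
\[
\lambda=(1+2\beta+o(1))\eps,\qquad D'\ge(1-\beta-o(1))D,\qquad\ln\ell=(1+o(1))\ln(n/\eps).
\]
Let $w$ be the number of coordinates where $\hat z$ and $z$ differ. Since $(1+2\beta)(1-\beta)>1$, Lemma~\ref{lem:risk} shows that, for large $n_0$, $w\ge(1-\beta)D'$ implies $\PP_z\{J(\hat\pi,\theta)\le\kappa\}>\eps$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
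\Pr\{w\ge(1-\beta)D'\}>\eta
\end{equation}
for uniformly random $z$, as it then holds for some fixed $z$.

Write $\xi=\ln(1/\eta)$. By~\eqref{eq:nu}, $D'\nu=(1+2\beta+o(1))pN$. Moreover, $pN\le(1-6\beta)\Lambda$ and $D'\ln\ell+\xi\ge(1-\beta-o(1))\Lambda$. As $(1+2\beta)(1-6\beta)<(1-3\beta)(1-\beta)$, we obtain for large $n_0$ that
\begin{equation}\label{eq:key}
D'\nu\le(1-2\beta)(D'\ln\ell+\xi).
\end{equation}

\emph{Case 1: $\nu\le(1-\beta)\ln\ell$.} By Chebyshev's inequality, $x_i$ exceeds $(1-\beta/2)\ln\ell$ with probability at most $4/(\beta^2\ln\ell)$. Lemma~\ref{lem:guess} with $I_0=\{i\}$ gives
\[
\Pr\{\hat z_i=z_i\}\le\frac4{\beta^2\ln\ell}+2\ell^{-\beta/2}=o(1).
\]
By Markov's inequality, $\Pr\{D'-w>\beta D'\}=o(1)$. This proves~\eqref{eq:goal}, because $\eta\le1/2$.

\emph{Case 2: $\nu>(1-\beta)\ln\ell$.} Now~\eqref{eq:key} gives $\beta D'\ln\ell\le\xi$. Hence $D'=o(\xi)$ and $D'\nu=O(\xi)$, so that $D'\sqrt\nu=\sqrt{D'\cdot D'\nu}=o(\xi)$. Writing $x_+=\max(x,0)$, inequality~\eqref{eq:key} also gives $D'(\nu-\ln\ell)_+\le(1-2\beta)\xi$. By~\eqref{eq:nu},
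\[
\EE\ln(1+2e^{x_i}/\ell)\le\ln3+\EE(x_i-\ln\ell)_+\le\ln3+(\nu-\ln\ell)_++\sqrt\nu .
\]
Lemma~\ref{lem:guess} with $I_0=I$ and Jensen's inequality therefore yield
\[
\Pr\{w=D'\}\ge\exp\Big(-\sum_{i\in I}\EE\ln(1+2e^{x_i}/\ell)\Big)\ge e^{-(1-2\beta+o(1))\xi}>\eta
\]
for large $n_0$, which again proves~\eqref{eq:goal}.

For $\gamma=0$ nothing is erased, so the data contain all the valuations. This proves the last sentence of the theorem. \qed
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:main}}

\begin{proof}
For the upper bound, take $N=\lfloor(1+\delta)\Lambda/p\rfloor$ and use asymptotic notation as above. Put $x=\Lambda/d\ge\frac12\ln(n/\eps)$, which tends to infinity. Then $N\ge d$ for large $n_0$. Since $\gamma\le1/2$, we have $N/d=O(x/\eps)$ and $\tau=O(x)$. The constant of Theorem~\ref{thm:upper}(b) thus satisfies
\[
\ln\Gamma\le(D+1)\ln(n/\eps)+O(d\ln x)+\ln(N+1)=D\ln(n/\eps)+o(\Lambda).
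\]
Here we used $\ln(n/\eps)\le\Lambda/D$, $d\ln x=\Lambda(\ln x)/x$ and $N=O(\Lambda/\eps)$. It follows that
\[
\Gamma\cdot B(0;N,p)\le\exp\big(D\ln(n/\eps)-(1+\delta-o(1))\Lambda\big)\le\eta
\]
for large $n_0$. So with probability at least $1-\eta$, every $\pi\in\Pim$ has $r(\pi,\tilde J^\gamma(\pi))\le\eps$. Any policy maximising $\tilde J^\gamma$ to within $\sigma$ then solves Problem~\ref{prob}.

For the lower bound, let $N\le(1-\delta)\Lambda/p$ and apply Theorem~\ref{thm:lower} with $\kappa=(1-\sigma)/3$. By part~(i), $\tilde J^\gamma(\pi_z)\ge1-\kappa$ under $\PP_z$. If an output $(\hat\pi,\tilde J)$ meets both conditions of Problem~\ref{prob}, then $\tilde J\ge1-\kappa-\sigma>\kappa$, and so
\[
\PP_z\{J(\hat\pi,\theta)\le\kappa\}\le r(\hat\pi,\tilde J)\le\eps .
\]
By part~(ii), this has probability less than $1-\eta$ for some $z$. \qed
\end{proof}

\end{document}
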